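# Dimension-free worst-case complexity of proximity control in bundle methods

Claude

*Autonomous unpublished manuscript*

Kiwiel's proximal bundle method adapts the weight of its proximal term, and its iterates $x^k$ converge to a minimizer of a convex function $f$ whenever one exists. We show that under the same assumptions $f(x^k)-\min f=o(k^{-1/4})$, with no upper bound imposed on the weights. With Kiwiel's interpolation procedure and any rule of subgradient selection, the worst-case number of iterations for accuracy $\epsilon$ on Lipschitz problems of unrestricted dimension has exact order $\epsilon^{-4}$. We also find the exact exponent under Hölder smoothness of order below one and Hölder growth. There the lower bound assumes, for smooth $f$, that only active subgradients are kept and, for the strongest growth, that the constants of the class are large enough.

*Key words:* Convex minimization, bundle methods, proximity control, rate of convergence, lower bounds.

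## 1. Introduction

This paper concerns the efficiency of Kiwiel's method [4] for minimizing a convex function $f:\mathbb R^N\to\mathbb R$, given an oracle that returns $f(y)$ and one subgradient $g(y)$. Each trial point minimizes $\hat f^k(x)+u^k|x-x^k|^2/2$, where $\hat f^k$ is a polyhedral minorant of $f$. The weight $u^k$ is adjusted by safeguarded interpolation. The main result of [4, Theorem 3.6] says that $f(x^k)\downarrow\inf f$, and that $\{x^k\}$ converges to a point of $X=\operatorname{Argmin}f$ if $X\ne\emptyset$. The rate of convergence was left open there.

Later work supplied rates for other choices of weights. Kiwiel [5] showed that $O(\epsilon^{-3})$ iterations give accuracy $\epsilon$ when the weights stay between positive bounds. For constant weights, Du and Ruszczyński [3] treated strongly convex functions, Díaz and Grimmer [2] treated growth conditions, and Liao and Zheng [7] treated Hölder continuous gradients. These estimates deteriorate as the weight grows, whereas the method of [4] puts no upper bound on it. Díaz and Grimmer [2, Section 3] remark that they know of no rates for the practical rules that update the weight from observed objective values.

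We settle this question for the method of [4]. If $X\ne\emptyset$, then for every weighting rule admitted there
$$f(x^k)-\min f=o(k^{-1/4}).$$
Next, suppose that the subgradients are Hölder continuous with exponent $\nu\in[0,1)$ and that $\operatorname{dist}(x,X)=O((f(x)-\min f)^\theta)$, where $0\le\theta\le1/(1+\nu)$. The case $\nu=\theta=0$ stands for a Lipschitz function with no growth condition. Then Kiwiel's interpolation procedure needs $O(\epsilon^{-q})$ iterations, where
$$q=\max\{\gamma,\ (1+\gamma)(1+\gamma-2\theta)\},\qquad \gamma=\frac{1-\nu}{1+\nu}.\tag{1.1}$$

We prove that $q$ cannot be lowered if the dimension is unrestricted. For $\nu=0$ this holds for every rule of subgradient selection, and for $\nu>0$ it holds when only active subgradients are kept. At the endpoint $\theta=1/(1+\nu)$ we need the constants of the class to be large enough. In particular, the exponent is $4$ for Lipschitz functions and $2$ for those with quadratic growth, while constant weights achieve $3$ and $1$. So proximity control is strictly slower in the worst case. A small change in the safeguard removes this loss.

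Section 2 recalls the method. Upper bounds are proved in Section 3 and lower bounds in Section 4. The modified safeguard appears in Section 5, related work is compared in Section 6, and Section 7 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean and $0^0=1$. When $X\ne\emptyset$ we write $f_*=\min f$, $\Delta_k=f(x^k)-f_*$ and $D_k=\operatorname{dist}(x^k,X)$. We let $K(\epsilon)$ be the number of iterations with $\Delta_k>\epsilon$. Each iteration makes one oracle call.

## 2. The method

Let $\ell^j(x)=f(y^j)+\langle g(y^j),x-y^j\rangle$ be the linearization at the trial point $y^j$, and let $\alpha(x,y^j)=f(x)-\ell^j(x)$. The following is [4, Algorithm 2.1] with zero stopping tolerance.

**Algorithm 2.1**

*Step 0.* Choose $x^1=y^1$, $m\in(0,\frac12)$ and $u^1\ge u_{\min}>0$. Put $J^1=\{1\}$, $\varepsilon_v^1=+\infty$ and $k=1$.

*Step 1.* With $\hat f^k=\max_{j\in J^k}\ell^j$, find the minimizer $y^{k+1}$ of $\hat f^k(x)+u^k|x-x^k|^2/2$, together with Lagrange multipliers whose support $\hat J^k$ has at most $N+1$ elements. Put
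$$d^k=y^{k+1}-x^k,\quad p^k=-u^kd^k,\quad v^k=\hat f^k(y^{k+1})-f(x^k),\quad \tilde\alpha^k=-v^k-u^k|d^k|^2 .$$

*Step 2.* Stop if $v^k=0$; then $x^k\in X$.

*Step 3.* If $f(y^{k+1})\le f(x^k)+mv^k$, put $x^{k+1}=y^{k+1}$ (a *serious step*). Otherwise put $x^{k+1}=x^k$ (a *null step*).

*Step 4.* Put $J^{k+1}=J_s^k\cup\{k+1\}$, where $\hat J^k\subset J_s^k\subset J^k$.

*Step 5.* After a serious step, choose $u^{k+1}\in[u_{\min},u^k]$ and put $\varepsilon_v^{k+1}=\max\{\varepsilon_v^k,2|v^k|\}$. After a null step, put $\varepsilon_v^{k+1}=\min\{\varepsilon_v^k,|p^k|+\tilde\alpha^k\}$ and $u^{k+1}=u^k$, except that any $u^{k+1}\in[u^k,10u^k]$ is allowed if
$$\alpha(x^k,y^{k+1})>\max\{\varepsilon_v^{k+1},10|v^k|\}.\tag{2.1}$$
Return to Step 1 with $k+1$ in place of $k$.

Kiwiel's implementation of Step 5 uses a parameter $m_R$, which we take in $[\frac12,1)$, a counter with $i^1=0$, and the interpolated weight
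$$u_{\rm int}=2u^k\bigl(1+[f(y^{k+1})-f(x^k)]/|v^k|\bigr).$$

**Procedure 2.2**

(a) *Serious step.* If $i^k>0$ and $f(y^{k+1})\le f(x^k)+m_Rv^k$, let $u=u_{\rm int}$. Failing that, let $u=u^k/2$ if $i^k>3$, and $u=u^k$ otherwise. Put $u^{k+1}=\max\{u,u^k/10,u_{\min}\}$. Put $i^{k+1}=1$ if the weight changed, and $i^{k+1}=\max\{i^k+1,1\}$ otherwise.

(b) *Null step.* Put $u^{k+1}=\min\{u_{\rm int},10u^k\}$ if $i^k<-3$ and (2.1) holds, and $u^{k+1}=u^k$ otherwise. Put $i^{k+1}=-1$ if the weight changed, and $i^{k+1}=\min\{i^k-1,-1\}$ otherwise.

This procedure obeys Step 5 and also ensures that
$$u^{k+1}\ge u^k/10\quad\text{for all }k.\tag{2.2}$$

We need some elementary relations from [4]. The aggregate linearization $\tilde f^k(x)=f(x^k)-\tilde\alpha^k+\langle p^k,x-x^k\rangle$ is a convex combination of the $\ell^j$, $j\in\hat J^k$. Hence $\tilde\alpha^k\ge0$ and
$$\max\{\tilde f^k,\ell^{k+1}\}\le\hat f^{k+1}\le f.\tag{2.3}$$
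Let $w^k=u^k|d^k|^2/2+\tilde\alpha^k\le|v^k|$. The optimal value at Step 1 is $f(x^k)-w^k$, and
$$\tilde f^k(x)+u^k|x-x^k|^2/2=f(x^k)-w^k+u^k|x-y^{k+1}|^2/2 .$$
After a null step $u^{k+1}\ge u^k$, so taking $x=y^{k+2}$ and using (2.3) gives
$$w^k-w^{k+1}\ge u^k|y^{k+2}-y^{k+1}|^2/2.\tag{2.4}$$

## 3. Rate of convergence

Let $\nu\in[0,1)$, $\theta\in[0,1/(1+\nu)]$ and $L,B>0$. The class $\mathcal F(\nu,\theta,L,B)$ consists of the problems $(f,g,x^1)$, in all dimensions, such that $X\neq\emptyset$, $D_1\le B$,
$$|g'-g''|\le L|x'-x''|^\nu\quad\text{for all }x',x'',\ g'\in\partial f(x'),\ g''\in\partial f(x''),\tag{3.1}$$
and, if $\theta>0$,
$$\operatorname{dist}(x,X)\le B(f(x)-f_*)^\theta\quad\text{whenever }f(x)\le f(x^1).$$

For the moment assume only that $X\ne\emptyset$, and let $x^*$ be the point of $X$ nearest to $x^1$. Since $\tilde f^k(x^*)\le f(x^k)$, we have $\langle p^k,x^*-x^k\rangle\le\tilde\alpha^k$. So a serious step increases $|x^k-x^*|^2$ by at most $2|v^k|/u^k$, while it lowers $f$ by at least $m|v^k|$. As in [4, Lemma 3.1], it follows that
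$$|x^k-x^*|\le\bar D:=\bigl(1+D_1^2+2\Delta_1/(mu_{\min})\bigr)^{1/2}.$$
If $k=1$ or step $k-1$ is serious, the linearization at $x^k$ is stored, and so $w^k\le|g(x^k)|^2/(2u^k)$. By (2.4),
$$w^k\le\bar w:=\sup_j|g(x^j)|^2/(2u_{\min})<\infty\quad\text{for all }k.$$
Thus the trial points are bounded, and
$$\alpha(y^i,y^j)\le\langle g(y^i)-g(y^j),y^i-y^j\rangle\le L|y^i-y^j|^{1+\nu}\quad\text{for all }i,j\tag{3.2}$$
holds with $\nu=0$ and some $L$. For problems in $\mathcal F(\nu,\theta,L,B)$ it holds with the given $\nu$ and $L$, and moreover $\Delta_1\le LB^{1+\nu}$ and $|g(x^k)|\le L\bar D^\nu$.

In this section we assume (3.2) and take $\gamma$ from (1.1), so that $1+\gamma=2/(1+\nu)$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They depend only on $\nu,L,m,u^1,u_{\min}$, on upper bounds for $\bar D,\bar w,\Delta_1$, and, where these occur, on $\theta$ and $B$. In particular they are uniform over each class.

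**Lemma 3.1.** *Suppose $\Delta_k>0$.*

(i) $w^k\ge\frac12\min\{\Delta_k,\Delta_k^2/(u^kD_k^2)\}$.

(ii) *If steps $k-1$ and $k$ are null, then $w^{k-1}-w^k\ge u^k(w^k/L)^{1+\gamma}/80$.*

(iii) *If step $k$ is serious and (2.2) holds, then $w^{k+1}\le6|v^k|$.*

**Proof.** (i) Move from $x^k$ a fraction $t\in[0,1]$ of the way to the nearest minimizer. Since $\hat f^k\le f$, we get $w^k\ge t\Delta_k-t^2u^kD_k^2/2$. Take $t=\min\{1,\Delta_k/(u^kD_k^2)\}$.

(ii) The failed descent test, $\hat f^k\ge\ell^k$ and (3.2) give
$$w^k/2\le(1-m)|v^k|<f(y^{k+1})-\hat f^k(y^{k+1})\le L|y^{k+1}-y^k|^{1+\nu}.$$
Insert this in (2.4) for step $k-1$, and use $u^{k-1}\ge u^k/10$.

(iii) By (2.3), $w^{k+1}\le f(x^{k+1})-\tilde f^k(x^{k+1})+|p^k|^2/(2u^{k+1})\le|v^k|+5|v^k|$. □

The safeguard ties the size of the weight to the current error.

**Lemma 3.2.** *Suppose $\Delta_k>0$. Then $u^k\le C\Delta_k^{-\gamma}$. If $u^{k+1}>u^k$, then $L|d^k|^{1+\nu}>\Delta_k/\bar D$.*

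**Proof.** For $j\le k$, the inequality $\tilde f^j(x^*)\le f_*$ gives $\Delta_k\le\Delta_j\le\bar D(|p^j|+\tilde\alpha^j)$. Hence $\varepsilon_v^{k+1}\ge\Delta_k/\bar D$. If $u^{k+1}>u^k$, then (2.1) and (3.2) yield
$$L|d^k|^{1+\nu}>\max\{\Delta_k/\bar D,\ 10u^k|d^k|^2\},$$
and so $u^{k+1}\le10u^k<L|d^k|^{\nu-1}\le L(L\bar D/\Delta_k)^\gamma$. Applying this to the last increase before iteration $k$, if any, gives $u^k\le\max\{u^1,L(L\bar D/\Delta_k)^\gamma\}$. □

**Lemma 3.3.** *A nonempty block of consecutive null steps on which $u^k\ge\underline u>0$ and $w^k\ge\underline w>0$ has length at most $C[1+\log(\bar w/\underline w)+1/(\underline u\,\underline w^\gamma)]$.*

**Proof.** By Lemma 3.1(ii), at most $1+C/(\underline uW^\gamma)$ of its steps have $w^k\in[W,2W)$. Sum over $W=2^i\underline w\le\bar w$, $i\ge0$. □

These estimates give the quantitative form of [4, Theorem 3.6].

**Theorem 3.4.** (a) *Let $f$ be convex with $X\ne\emptyset$. For all choices allowed at Steps 4 and 5, $K(\epsilon)\le C\epsilon^{-4}$, and at most $C\epsilon^{-2}$ of these iterations are serious. Unless the algorithm stops at a minimizer, $\Delta_k=o(k^{-1/4})$.*

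(b) *If (2.2) holds, as it does for Procedure 2.2, then $K(\epsilon)\le C\epsilon^{-q}$ on $\mathcal F(\nu,\theta,L,B)$, with $q$ given by (1.1).*

**Proof.** For $0<\delta<\Delta_1$ let $I=I(\delta)=\{k:\delta<\Delta_k\le2\delta\}$. This is an interval of integers, and $K(\epsilon)$ is the sum of $|I(\delta)|$ over $\delta=2^i\epsilon<\Delta_1$, $i\ge0$. Suppose that $I\neq\emptyset$ and that $u^k\le U$ and $D_k\le D$ on $I$. Put $S=UD^2/\delta$. By Lemma 3.1(i),
$$w^k\ge\tfrac12\delta\min\{1,\delta/(u^kD^2)\}\ge\tfrac12\delta\min\{1,1/S\}\quad\text{for }k\in I.\tag{3.3}$$
The sum of $|v^k|$ over the serious steps in $I$ is at most $2\delta/m$. Hence there are at most $C(1+S)$ such steps.

(a) Take $\nu=0$, so $\gamma=1$. By Lemma 3.2 we may take $U=C/\delta$. Let $D=D(\delta)=\sup\{D_k:\Delta_k\le2\delta\}\le\bar D$. Then $S\le CD(\delta)^2\delta^{-2}$, which gives the count of serious steps.

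Split each maximal block of null steps in $I$ just after its last step $j$ that raises the weight. If there is no such step, the first part is empty. On the first part, $u^k\ge u_{\min}$, and by (2.4) and Lemma 3.2,
$$w^k\ge w^j\ge u_{\min}|d^j|^2/2\ge c\delta^2 .$$
On the second part the weight is a constant $u\le U$, and $w^k\ge\underline w:=\frac12\delta\min\{1,\delta/(u\bar D^2)\}$. Here $u\underline w\ge c\delta^2$ and $\underline w\ge c\delta^3$. By Lemma 3.3 each part has length at most $C\delta^{-2}$. Therefore
$$|I(\delta)|\le C\bigl(\delta^{-2}+D(\delta)^2\delta^{-4}\bigr),$$
and for $\epsilon<\Delta_1$,
$$\epsilon^4K(\epsilon)\le C\epsilon^2+C\sum_{i\ge0}16^{-i}D(2^i\epsilon)^2\le C .$$
By [4, Theorem 3.6], $D_k\to0$, so $D(\delta)\to0$ as $\delta\downarrow0$. Dominated convergence gives $\epsilon^4K(\epsilon)\to0$. Since $k\le K(\Delta_k/2)$ whenever $\Delta_k>0$, we get $k\Delta_k^4\to0$.

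(b) Remove from $I$ its longest initial block of null steps with $w^k>\delta$. By Lemma 3.3 this removes at most $C\delta^{-\gamma}$ steps. At the first remaining index $k_0$, if there is one, either $w^{k_0}\le\delta$ or the step is serious. In both cases $w^{k_0}\le2\delta/m$.

By Lemma 3.1(iii), the later increases of $w^k$ within $I$ total at most $12\delta/m$. So its decreases total at most $14\delta/m$. If $k>k_0$, $k\in I$, and steps $k-1$ and $k$ are null, then Lemma 3.1(ii) and (3.3) give
$$w^{k-1}-w^k\ge c\,\delta^{1+\gamma}u^k\min\{1,\delta/(u^kD^2)\}^{1+\gamma}\ge c\,\delta^{1+\gamma}\min\{u_{\min},US^{-1-\gamma}\}.$$
This bounds the number of such $k$. Every other remaining index is $k_0$, a serious step, or the successor of a serious step. Hence
$$|I(\delta)|\le C\bigl[S+\delta^{-\gamma}(1+S^{1+\gamma}/U)\bigr].\tag{3.4}$$
Take $U=C\delta^{-\gamma}$ and $D=C\delta^\theta$. Then $S=C\delta^{-(1+\gamma-2\theta)}$ with $1+\gamma-2\theta\ge0$, so $|I(\delta)|\le C\delta^{-q}$. Summing over $\delta=2^i\epsilon$ completes the proof. □

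## 4. Worst-case examples

The main example has two phases. The first makes $\varepsilon_v^k$ small while the weight is still $u^1$. It then uses $O(\log(1/\epsilon))$ null steps to raise the weight to the order allowed by Lemma 3.2. In the second phase each serious step is preceded by null steps, so Procedure 2.2 never lowers the weight.

Fix the class and the parameters of the method. In this section, constants depend only on these data, and $\epsilon$ is sufficiently small. Put
$$H=10^{13},\quad a=40\epsilon,\quad r=(8Ha/L)^{1/(1+\nu)},\quad \lambda_0=u^1r^2/a,\quad R=Ba^\theta/(2r).$$
Then $\lambda_0$ has order $\epsilon^\gamma$ and $R$ has order $\epsilon^{-(1+\gamma-2\theta)/2}$.

We seek $f(x)=aF(x/r)$ with $x^1=0$, and work in the units of $F$. This multiplies all weights by $r^2/a$, so the initial weight is $\lambda_0$. The algorithm is otherwise unchanged, except that $|p^k|+\tilde\alpha^k$ at Step 5 becomes $|p^k|/r+\tilde\alpha^k$.

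A *script* is a finite sequence of affine functions $\ell^1,\ell^2,\dots$ with $\ell^1(0)=0$. Its *run* is obtained by executing Algorithm 2.1 with Procedure 2.2 and answering the $k$th oracle call with $\ell^k(y^k)$ and $\nabla\ell^k$. We say that $\ell^k$ is *returned* at $y^k$. The *margins* of the run are the numbers
$$e_{kj}=\ell^k(y^k)-\ell^j(y^k)$$
for all pairs with $\ell^j\ne\ell^k$, including those with $j>k$. The first lemma turns a run with good margins into a genuine problem, using the envelope formula of [1].

**Lemma 4.1.** *Let $Z\neq\emptyset$ be closed and convex, $F_*\in[-1,0)$ and $R\ge1$. Suppose that a run has $|\nabla\ell^k|\le10^5$ for all $k$, and that*

(i) *each margin is positive and satisfies $|\nabla\ell^k-\nabla\ell^j|^{1+\nu}\le He_{kj}^\nu$, which is automatic if $e_{kj}\ge1/32$;*

(ii) *for all $k$, $\ell^k\le F_*-1/32$ on $Z$ and $\ell^k(y^k)\ge F_*+1/32+\operatorname{dist}(y^k,Z)/R$.*

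*Then some problem in $\mathcal F(\nu,\theta,L,B)$ produces this run, up to scaling, and has $K(\epsilon)$ at least equal to the length of the script.*

**Proof.** Let $\psi(t)=t^{1+\nu}$ on $[0,1]$ and $\psi(t)=1+(1+\nu)(t-1)$ for $t\ge1$. The function $\Psi=F_*+\frac12\psi(\operatorname{dist}(\cdot,Z)/R)$ is convex and $1$-Lipschitz, and $\Psi\le F_*+\operatorname{dist}(\cdot,Z)/R$. Call $\Psi$ and the $\ell^j$ *lower functions*. The *upper functions* are
$$\ell^k+H|\cdot-y^k|^{1+\nu}\qquad\text{and}\qquad F_*+H|\cdot-z|^{1+\nu},\quad z\in Z.$$

If $e>0$, $\Gamma\ge0$ and $\Gamma^{1+\nu}\le He^\nu$, then $\Gamma t\le e+Ht^{1+\nu}$ for all $t\ge0$, because $\Gamma t>e$ implies $\Gamma\le Ht^\nu$. Apply this with $t$ the distance to the center of an upper function. With (i), it shows that $\ell^j$ lies below the upper function centered at $y^k$. With (ii), $e=1/32$ and $\Gamma=2\cdot10^5$, it shows that $\ell^j$ lies below those centered in $Z$, and $\Psi$ below those centered at the $y^k$. Finally, $\Psi$ lies below those centered in $Z$ because $\psi(t)\le t^{1+\nu}$.

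Define $F(x)$ as the infimum of $\sum\mu_i\Phi_i(x_i)$ over all finite convex combinations $x=\sum\mu_ix_i$ and all upper functions $\Phi_i$. Then $F$ is convex and lies between the lower and the upper functions. So $\ell^k$ supports $F$ at $y^k$, $\min F=F_*$ and $\operatorname{Argmin}F=Z$. Since $F\ge\Psi$ and $\psi(t)\ge\min\{t,t^{1+\nu}\}$,
$$\operatorname{dist}(x,Z)\le2R(F(x)-F_*)^\theta\quad\text{if }F(x)\le0.\tag{4.1}$$

Concavity and subadditivity of $t^{(1+\nu)/2}$ give $|x+h|^{1+\nu}+|x-h|^{1+\nu}\le2|x|^{1+\nu}+2|h|^{1+\nu}$. Translating all the $x_i$ by $\pm h$, we obtain
$$F(x+h)+F(x-h)\le2F(x)+2H|h|^{1+\nu}.$$
Hence $F(x+h)\le F(x)+\langle g,h\rangle+2H|h|^{1+\nu}$ for $g\in\partial F(x)$. For $g'\in\partial F(x')$ it follows that
$$\langle g'-g,h\rangle\le F(x'+h)-F(x)-\langle g,x'+h-x\rangle\le2H|x'-x+h|^{1+\nu}.$$
Taking $|h|=|x'-x|$, or letting $h\to0$ if $x'=x$, gives $|g'-g|\le8H|x'-x|^\nu$.

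By this and (4.1), $f=aF(\cdot/r)$ belongs to the class when $a\le1$. Positive margins ensure that different functions are returned at different points, so the prescribed subgradients extend to an oracle. At each trial point of the run, $f-f_*\ge a/32>\epsilon$. □

The next lemma identifies trial points independently of the choices at Step 4.

**Lemma 4.2.** *Let $E$ and the $\phi_i$ be affine, with the $\nabla\phi_i$ linearly independent and $\phi_i(y)=0$. Suppose that $\ell^j(y)<E(y)$ for every $\ell^j$, $j\le k$, other than $E$ and the $E+\phi_i$, and that*
$$u^k(y-x^k)+\nabla E+\sum\mu_i\nabla\phi_i=0,\qquad\mu_i\ge0,\quad\sum\mu_i<1.\tag{4.2}$$
*If $E$ and all $E+\phi_i$ with $\mu_i>0$ are stored, then $y^{k+1}=y$, $\hat f^k(y)=E(y)$, and these functions remain stored at iteration $k+1$.*

**Proof.** Relation (4.2) is the optimality condition at Step 1, with multiplier $1-\sum\mu_i$ for $E$. The multipliers are unique by linear independence. □

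In each application below, a function with a positive multiplier is either the newest one or had a positive multiplier at the preceding iteration. The storage hypothesis therefore holds by induction.

We begin with the second phase. Let $0<\lambda\le1/12$, let $M\ge1$ be an integer, and put
$$P=\Bigl\lfloor\frac1{6\lambda}\Bigr\rfloor\ge2,\qquad s=\frac{6m+1}{16(1-m)}\in\Bigl(\frac1{16},\frac12\Bigr),\qquad\sigma=\sqrt{s\lambda}.$$
For $(\chi,\tau,z)\in\mathbb R\times\mathbb R\times\mathbb R^{MP}$, with the convention $z_0=1$, define
$$E=-\sigma\chi-\tau,\qquad\phi_0=3(\tau-1),\qquad\phi_j=\tau-1+\kappa_j\bigl(\tfrac12+\tfrac12z_{j-1}-z_j\bigr)\quad(1\le j\le MP).$$
Here $\kappa_j=3/8$ if $j\equiv1\pmod P$, and $\kappa_j=1/2$ otherwise. Let $\mathbf 1_j$ have its first $j$ components equal to $1$ and the rest equal to $0$.

**Lemma 4.3.** *Run the script $E,E+\phi_0,\dots,E+\phi_{MP}$ from the origin with weight $\lambda$ and any initial values of the counter and of $\varepsilon_v$. Then the weight never changes, $E+\phi_0$ is returned at $(\sigma/\lambda,1/\lambda,0)$, and for $j\ge1$ the function $E+\phi_j$ is returned at*
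$$Y_j=(l_j\sigma/\lambda,\ 1,\ \mathbf 1_{j-1}),\qquad l_j=1+\lceil(j-1)/P\rceil\le M+1 .$$
*The model value at each of these points is that of $E$. All margins are at least $1/8$, and all gradients have norm at most $3$. If $M=1$, the same holds with $\sigma=0$.*

**Proof.** The first iteration gives $(\sigma/\lambda,1/\lambda,0)$, with $|v|=s+1/\lambda$ and returned value $2/\lambda-3-s>0$. The step is null, and (2.1) fails because $\alpha=3$.

The second iteration gives $Y_1$, by (4.2) with $\mu_0=(1-\lambda)/3$. Now $|v|=1+s$ and the decrease is $s+5/8$, so the step is serious. A serious step that follows a null step has a negative counter, and so leaves the weight unchanged.

At $Y_j$ we have
$$\phi_h=0\ \ (h<j),\qquad\phi_j=\kappa_j\ge3/8,\qquad\phi_h=\kappa_h/2\le1/4\ \ (h>j).\tag{4.3}$$
Suppose that $x^k=Y_i$ with $i\equiv1\pmod P$, and that the newest function is $E+\phi_j$, where $i\le j<i+P$ and $j<MP$. The equation in (4.2) holds at $Y_{j+1}$ with
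$$\kappa_h\mu_h=\lambda\sum_{l=\max\{h,i\}}^{j}2^{h-l}\quad(1\le h\le j),\qquad3\mu_0=1-\sum_{h=1}^j\mu_h .$$
Since $\sum_{h\ge1}\mu_h\le\frac83\cdot2\lambda P\le\frac89$, all these multipliers are positive and their sum is below $1$. So the trial point is $Y_{j+1}$.

Here $|v^k|=s+3/8$, so $m|v^k|=s-1/16$, and the actual decrease is $s+3/8-\kappa_{j+1}$. The step is therefore serious exactly when $j+1=i+P$, and then it follows a null step. At the null steps $\alpha(x^k,y^{k+1})\le3/8$ by (4.3), so (2.1) fails. This completes the induction.

The margins at the $Y_j$ follow from (4.3). At the origin every $\phi_j\le-5/8$. At the first trial point, $\phi_0-\phi_j\ge2(1/\lambda-1)-1/2$ for $j\ge1$. The bound on the gradients is immediate. If $M=1$ and $\sigma=0$, the multipliers are the same, the step to $Y_1$ is serious, and the later trial values exceed the value at $Y_1$ by $1/8$. □

For the first phase, let $n$ be the largest integer with $\lambda_010^{(n+3)/2}\le10^{-2}$. Thus $n$ has order $\log(1/\epsilon)$. For $(\zeta,\xi)\in\mathbb R^n\times\mathbb R$ put $\beta_h=h^{-3}$, $t=\langle\beta,\zeta\rangle$, $t'=|\beta|\xi$, and
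$$T=50(t-8),\qquad W_h=40(\zeta_h-h),\qquad V_h=20(\zeta_h-h/2).$$
If $\nu=0$, the script is
$$-t,\ \ -t+T,\ \ -t+W_1,\dots,-t+W_n,\ \ -t+V_n,\dots,-t+V_1.\tag{4.4}$$
If $\nu>0$, we put the four functions $-t,Q_1,Q_2,Q_3$ in front of (4.4), where
$$Q_1=60t-121t'-6171,\qquad Q_2=-10^4t+19999t'-6171,\qquad Q_3=50t-6171 .$$
Since $1\le|\beta|\le1.01$, all gradients have norm below $10^5$.

**Lemma 4.4.** *If $\nu>0$, let $J_s^k=\hat J^k$; if $\nu=0$, let $J_s^k$ be arbitrary. Run this script with initial weight $\lambda_0$.*

(i) *All steps are null, all margins are at least $1$, and $\ell^k(y^k)\ge\max\{0,|y^k|-9n^3\}$.*

(ii) *The iteration following the end of the script has a weight $\bar u\in[c,10^{-2}]$, where $c>0$ is independent of $\epsilon$. Its trial point $\bar y$ satisfies $|\bar y|\le9n^3$, and $v=-b$ with $b\in[\frac12,1)$. Every function of the script is at most $-b$ at $\bar y$.*

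*For $\nu=0$ the trial points and weights do not depend on the choice of $J_s^k$.*

**Proof.** As long as all steps are null, the weight does not decrease. Its first increase occurs no earlier than the end of iteration 5, and increases are at least four iterations apart. So the weight $u$ at iteration $k$ satisfies
$$u\le10^{k/4}\lambda_0\le10^{-2+(k-2n-6)/4}.\tag{4.5}$$

(a) *The opening steps.* Until $-t+T$ is returned, $\zeta$ will be a nonnegative multiple of $\beta$. At such points $\zeta_h\le t$, so $-t+W_h$ and $-t+V_h$ are at most $39t$, while $-t+T=49t-400$. If $\nu=0$, then $y^2=(\beta/\lambda_0,0)$, and (i) holds there for small $\lambda_0$. At the origin all margins are at least $10$.

If $\nu>0$, the first five subproblems reduce to the $(t,t')$-plane, with proximal term $\eta(t^2+t'^2)/2$, where $\eta=\lambda_0/|\beta|^2$. For small $\eta$ their solutions are as follows.

1. $y^2=(1/\eta,0)$. In the direction $(1,0)$, $Q_1$ has slope $60$ and all other functions have slope at most $50$.

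2. $y^3=\frac{121}{18362\eta}(121,61)+O(1)$, by (4.2) with $E=-t$, $\phi=Q_1+t$ and $\mu=(61-6171\eta)/18362$. In the direction $(121,61)$, $Q_2$ has slope $9939$ and the others at most $6050$.

3. $y^4=(2,1)/(5\eta)$. Indeed, $Q_1=Q_2>-t$ there, and $-(2,1)/5$ lies strictly between the gradients of $Q_1$ and $Q_2$. Step 4 keeps these two functions and discards $-t$. In the direction $(2,1)$, $Q_3$ has slope $100$ and the others at most $98$.

4. $y^5=0$, because the $Q_i$ agree at $0$ and $0$ is interior to the triangle of their gradients. All three are kept, and $-t$ is returned again. Here $p=0$, so from now on $\varepsilon_v\le6171$.

5. $y^6=(121,10)$. There $Q_1=Q_3=-t>Q_2$, and (4.2) holds with $\mu_1=10\eta/121$ and $\mu_3=(1-121\eta-61\mu_1)/51$. The returned function $-t+T$ has value $5529$, and the others are at most $4719$.

Hence (i) holds at these points. At all later points $\xi=0$ and $0\le t\le8$, so $Q_i<-t-1$ and the $Q_i$ play no further role. We apply Lemma 4.2 with $E=-t$.

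(b) *The functions $W_h$.* Consider the iteration at which $-t+W_h$ is returned. Put
$$A_h=\Bigl(8-\sum_{i<h}i^{-2}\Bigr)\Big/\sum_{i=h}^ni^{-6}.$$
The denominator lies between $h^{-6}$ and $\frac65h^{-5}$, so $5h^5\le A_h\le8h^6$. We claim that the trial point is
$$\zeta_i=i\quad(i<h),\qquad\zeta_i=A_h\beta_i\quad(i\ge h).$$
There $T=W_1=\dots=W_{h-1}=0$, and the equation in (4.2) holds with
$$50\mu_T=1-uA_h,\qquad40\mu_i=u(A_h\beta_i-i)\quad(i<h).$$
The iteration number is at most $n+5$, so (4.5) gives $uA_h<1$ for large $n$. Thus the multipliers are positive, and their sum is below $1/50+\sum\beta_i/40<1$. This proves the claim.

The largest coordinate is $\zeta_h\ge5h^2$. Hence $W_h\ge32\zeta_h$, every $V_i\le20\zeta_h$, and $W_i\le W_h-40$ for $i>h$. Also $|\zeta|\le9n^3$, $|v|=8$, and the returned value is at least $152$. So (i) holds, $u_{\rm int}\ge10u$, and $\alpha=40h$.

If $\nu=0$, the case $h=1$ is iteration 2. There $|p|=8\lambda_0/|\beta|$, so from then on
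$$\varepsilon_v\le8+8\lambda_0/r=8+64Hu^1/L .$$

(c) *The functions $V_h$.* For $h=n,\dots,1$ consider the iteration at which $-t+V_h$ is returned, and let $h=0$ denote the iteration following the script. By (4.5), $u\le10^{-2-h/4}$. This is below $h^{-4}$ for $h\ge1$, because $h^410^{-h/4}<43$. The trial point is
$$\zeta_i=i\quad(i\le h),\qquad\zeta_i=\min\{i/2,\beta_i/u\}\quad(i>h).$$
Indeed $t<2$, so $T<0$. The multiplier of $W_i$ is $(\beta_i-ui)/40>0$ for $i\le h$. That of $V_i$ is $\max\{0,\beta_i-ui/2\}/20$ for $i>h$. Their sum is below $1$. Since $u$ never decreases, a multiplier of some $V_i$ that has vanished stays zero, so no discarded function is needed again.

For $h\ge1$ we have $V_h=10h$, whereas $0$, $T$, the $W_i$ and the other $V_i$ are at most $10(h-1)$. The returned value is at least $8>4|v|$. So (i) holds, $u_{\rm int}\ge10u$, and $\alpha=10h$. For $h=0$ we get $\bar y$, with $\frac12=\zeta_1\le b=t\le\frac12\sum i^{-2}<1$.

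(d) *The final weight.* Fix an integer $h_0$ with $10h_0>\max\{6171,8+64Hu^1/L\}$. Condition (2.1) holds, with $u_{\rm int}\ge10u$, at the $2(n-h_0+1)$ consecutive iterations in (b) and (c) that have $h\ge h_0$. Among any four consecutive ones, Procedure 2.2 multiplies the weight by $10$ at least once. By the maximality of $n$,
$$\bar u\ge\lambda_010^{(n-h_0)/2}\ge10^{-4-h_0/2}.\qquad\square$$

Joining the two phases shows that Theorem 3.4(b) is sharp.

**Theorem 4.5.** *Fix $\nu\in[0,1)$, $\theta\in[0,1/(1+\nu)]$, $L,B>0$ and the parameters of the method. If $\theta=1/(1+\nu)$, assume that $LB^{1+\nu}\ge10^{17}$. Let Algorithm 2.1 use Procedure 2.2, with any choice of $J_s^k$ if $\nu=0$, and with $J_s^k=\hat J^k$ if $\nu>0$. Then there are $c,C>0$ such that, for all small $\epsilon$,*
$$c\,\epsilon^{-q}\le\sup_{\mathcal F(\nu,\theta,L,B)}K(\epsilon)\le C\epsilon^{-q}.$$

**Proof.** The upper bound is Theorem 3.4(b). We prove a lower bound for each term of (1.1). The assumptions ensure that $R\ge16$ for small $\epsilon$.

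(a) *The exponent $\gamma$.* Use Lemma 4.3 with $\lambda=\lambda_0$, $M=1$ and $\sigma=0$. Let
$$Z=\{\tau=1,\ z_j\ge z_{j-1}/2\text{ for }1\le j\le P\},\qquad F_*=-23/32 .$$
All functions of the script are at most $-3/4$ on $Z$. Each $Y_j$ has returned value at least $-5/8$. It lies within distance $1$ of $Z$, as one sees by replacing the zero components of $z$ with $\frac12,\frac14,\dots$. The origin has value $0$ and distance below $2$. The remaining point has value $2/\lambda-3$ and distance at most $1/\lambda$. So Lemma 4.1 applies, and $K(\epsilon)\ge P\ge c\epsilon^{-\gamma}$.

(b) *The exponent $(1+\gamma)(1+\gamma-2\theta)$.* We may assume that $\theta<1/(1+\nu)$. Then $R$ grows like a power of $1/\epsilon$, so $n^3=o(R)$. Take $\bar u,\bar y,b$ from Lemma 4.4, and define $\rho,\omega,\lambda,M$ by
$$\rho^{-(1+\nu)/2}=\bar uR/50,\qquad\omega=\bar u\rho^{1+\nu},\qquad\lambda=\rho^{1-\nu},\qquad M=\lfloor1/(20\omega)\rfloor .$$
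Since $\bar u\ge c$, we have $\rho\to0$ as $\epsilon\to0$.

Write points as $(x',x'')$, where $x'$ holds the variables of Lemma 4.4 and $x''$ those of Lemma 4.3. The script consists of that of Lemma 4.4, acting on $x'$, followed by the functions
$$-b/2+\omega\,\ell(x''/\rho),\qquad\ell=E,\ E+\phi_0,\dots,E+\phi_{MP}.\tag{4.6}$$
During the first phase $x''=0$. The first function in (4.6) is returned at $(\bar y,0)$, with value $-b/2$. As $m<\frac12$, this step is serious. It follows a null step, so the weight stays $\bar u$.

Since $\bar u\rho^2/\omega=\lambda$, the functions (4.6) by themselves would now produce the run of Lemma 4.3, scaled by $\rho$, with $x'=\bar y$. Its model values and returned values are at least
$$-b/2-\omega\bigl(1/\lambda+(M+1)/2\bigr)\ge-b/2-1/25,\tag{4.7}$$
because $\omega\le\omega/\lambda=\bar u\rho^{2\nu}\le10^{-2}$ and $\omega M\le1/20$. The first-phase functions are at most $-b\le-b/2-1/4$ at these points. They are therefore inactive, and this is the actual run.

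We check Lemma 4.1(i). At first-phase points the returned values are nonnegative and the functions (4.6) are at most $-b/2$. Together with (4.7) and Lemma 4.4, this shows that every margin involving a first-phase function is at least $1/5$. Two functions from (4.6) have margin $e\ge\omega/8$, and their gradients have norm at most $3\omega/\rho$. The required inequality follows from
$$(6\omega/\rho)^{1+\nu}=(6\bar u\rho^\nu)^{1+\nu}\le36\omega^\nu\le288e^\nu .$$

For Lemma 4.1(ii), let $F_*=-b/2-1/8$ and $Z=\{(\bar y,\chi^*,0,0)\}$, where
$$\chi^*=\frac{\rho}{4\omega\sigma}=\frac{R}{200\sqrt s}\le\frac R{50}.$$
Every function of the script is at most $-b/2-1/4$ at this point.

At second-phase points the first coordinate of $x''$ lies in $[0,\chi^*]$, since $4\omega s(M+1)<1$. The remaining coordinates of $x''$ have norm at most $\rho/\lambda+\rho\sqrt{MP}\le1+\bar u^{-1/2}$. So for small $\epsilon$ these points lie within $R/25$ of $Z$. Condition (ii) then follows from (4.7) and $\frac18-\frac1{32}>\frac2{25}$.

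At first-phase points, Lemma 4.4 gives $\operatorname{dist}(y^k,Z)\le\ell^k(y^k)+18n^3+R/50$. Hence $\operatorname{dist}(y^k,Z)/R\le\ell^k(y^k)+1/25$, and (ii) follows from $F_*\le-3/8$.

Lemma 4.1 now yields
$$K(\epsilon)\ge MP\ge\frac c{\omega\lambda}\ge c\rho^{-2}\ge cR^{2(1+\gamma)}\ge c\,\epsilon^{-(1+\gamma)(1+\gamma-2\theta)}.\qquad\square$$

In the original units, the weight in part (b) reaches $\bar ua/r^2$, which has order $\epsilon^{-\gamma}$. So the exponent in Lemma 3.2 is attained. For $\nu=\theta=0$ the example makes at least $M\ge c\epsilon^{-2}$ serious steps, so their count in Theorem 3.4(a) is sharp as well.

## 5. Modifications and extensions

The first phase works because $\varepsilon_v^k$ remembers one small value of $|p^j|+\tilde\alpha^j$ long after $|p^k|$ has grown. This suggests replacing (2.1) with the stricter test
$$\alpha(x^k,y^{k+1})>\max\{|p^k|+\tilde\alpha^k,10|v^k|\}.\tag{5.1}$$
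Its right side occurs in the preliminary test [4, (2.16)], which Kiwiel used to motivate (2.1).

**Proposition 5.1.** *If (2.2) holds and the weight increases only when (5.1) holds, then $K(\epsilon)\le C\epsilon^{-q'}$ on $\mathcal F(\nu,\theta,L,B)$, where*
$$q'=\gamma+(1+\gamma)\max\{0,1-2\theta\}.$$

**Proof.** At an increase, (3.2) and (5.1) give $L|d^k|^{1+\nu}>u^k\max\{|d^k|,|d^k|^2\}$, so $u^k<L$. Apply (3.4) with $U=\max\{u^1,10L\}$ and $D=C\delta^\theta$, and sum over $\delta=2^i\epsilon$. □

We have $q'<q$ whenever $q>\gamma$, and $q-q'=\gamma^2$ for $\theta\le\frac12$.

Section 3 uses the models only through (2.3). Hence the upper bounds also cover the subgradient aggregation of [4, Section 4], including models with two affine pieces.

Theorem 3.4 also gives information when $X=\emptyset$ and $f$ is Lipschitz. Fix any $\tilde x$. Until a trial value falls to $f(\tilde x)$ or below, the run is also a run on $\max\{f,f(\tilde x)\}$, which $\tilde x$ minimizes. Therefore $\min_{j\le k}f(y^j)\le f(\tilde x)+Ck^{-1/4}$. Here $C$ depends only on the Lipschitz constant, $|\tilde x-x^1|$ and the parameters of the method.

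## 6. Relations with other methods

Table 1 compares our exponents with the upper bounds known for a constant weight chosen independently of $\epsilon$. The entries for Procedure 2.2 are exact in the sense of Theorem 4.5.

**Table 1.** Exponent of $1/\epsilon$ in the iteration count

| Class | Procedure 2.2 | With test (5.1) | Constant weight |
|---|---|---|---|
| Lipschitz | $4$ | $\le3$ | $\le3$ [2, 5] |
| Lipschitz, quadratic growth | $2$ | $\le1$ | $\le1$ [2] |
| Hölder gradient, $0<\nu<1$ | $4/(1+\nu)^2$ | $\le(3-\nu)/(1+\nu)$ | $\le(3-\nu)/(1+\nu)$ [7] |

Other bundle methods have better guarantees. The optimal order $\epsilon^{-2}$ for Lipschitz problems is reached by weights computed from $\epsilon$ or $f_*$ [2], or by changing the descent test [6, 7]. Parameter-free and accelerated variants are given in [8, 9]. Theorem 4.5 shows that no analysis can give such a guarantee for Algorithm 2.1 with Procedure 2.2.

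Several of our tools are borrowed. Lemma 3.1(i) is the usual bound on the proximal gap (see [2]). Part (ii) adapts the null-step argument of [7] to varying weights, and part (iii) comes from the proof of [4, Lemma 3.7]. Following the model gap across serious steps is also done in [3, 8]. Answering the oracle calls first and exposing one new coordinate at a time goes back to Nemirovski and Yudin [10]. The convex envelope in Lemma 4.1, and the argument for its smoothness, are those of Azagra, Le Gruyer and Mudarra [1]. To our knowledge, the new elements are the bound on the weights, the resulting rates, and the examples that steer Procedure 2.2 to attain them.

## 7. Conclusions

We have strengthened Kiwiel's convergence theorem to the rate $o(k^{-1/4})$ for every convex problem with a solution and every admissible weighting rule. For his interpolation procedure, (1.1) is the exact dimension-free complexity exponent under the conditions of Theorem 4.5. The loss relative to constant weights comes from the memory in the variation estimate, and test (5.1) removes it.

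Our examples have very large constants, and their dimension grows with $1/\epsilon$, so they do not conflict with the good numerical results in [4]. We have not determined the exact rate in fixed dimension, under subgradient aggregation, or for $\nu>0$ when inactive subgradients are kept.
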